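\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\Tt}{\widetilde{T}}

\begin{document}

\title{\bf A Short Proof of Non-Convex Recovery\\ with Partial Support Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ghadermarzy, Mansour and Y{\i}lmaz that weighted $\ell_p$ minimization, $0<p<1$, recovers signals stably and robustly from compressed measurements and a support estimate. We write the reconstruction error as the mean of a random sparse vector and compute one variance. This replaces the sorting of the error, its decomposition into blocks, and the separate estimates of its head and tail. The argument is a variant of Maurey's empirical method. It proves the full theorem with smaller constants, removes two side conditions, and needs the upper restricted isometry bound only for single columns.
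\end{abstract}

\section{Introduction}
Compressed sensing aims to reconstruct a signal $x\in\R^N$ with few significant entries from measurements $y=Ax+e$, where $A$ is an $n\times N$ matrix, $n\ll N$, and $\|e\|_2\le\epsilon$. The standard decoder returns a vector of least $\ell_1$ norm among those consistent with the data \cite{CRT}. Its guarantees can be improved by passing to the $\ell_p$ quasi-norm with $p<1$ \cite{Chartrand,SY}, or by lowering the penalty on a set $\Tt$ believed to carry the large entries of $x$ \cite{FMSY}.

Ghadermarzy, Mansour and Y{\i}lmaz \cite{GMY} analyzed the decoder that does both. Fix $\Tt\subseteq\{1,\dots,N\}$ and $0\le\omega\le1$. Put $\w_i=\omega$ on $\Tt$ and $\w_i=1$ elsewhere, and let $\|z\|_{p,\w}^p:=\sum_i\w_i^p|z_i|^p$. The decoder is
\begin{equation}\label{decoder}
\bigtriangleup_{p,w}(A,y,\epsilon,\w):=\underset{z\in\R^N}{\operatorname{argmin}}\ \|z\|_{p,\w}
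\quad\text{s.t.}\quad\|Az-y\|_2\le\epsilon .
\end{equation}
Their main theorem bounds its error under a restricted isometry condition.

In this paper we prove that theorem more simply. We keep the large entries of the error $h$ and replace the small ones by a random sample. The result is a sparse vector $Z$ with $\E Z=h$. Averaging the lower isometry bound for $Z$ then controls all of $\|h\|_2$ at once. The proof takes about a page and relies on no earlier recovery result.

Section 2 states the theorem of \cite{GMY} and describes the work from which our ideas come. Section 3 states a slightly stronger theorem, checks that it contains the original, and compares the arguments. Section 4 gives the proof.

\section{Previous Work}
We write $\Sigma_s^N$ for the set of vectors in $\R^N$ with at most $s$ non-zero entries, and $z_T$ for the vector that equals $z$ on $T$ and vanishes elsewhere.

\begin{dfn}
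The matrix $A$ has the restricted isometry property (RIP) of order $s$, with constant $\delta_s$, when $(1-\delta_s)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta_s)\|z\|_2^2$ for every $z\in\Sigma_s^N$.
\end{dfn}

The following notation is fixed throughout. The signal $x\in\R^N$ is arbitrary, and $y=Ax+e$ with $\|e\|_2\le\epsilon$. The numbers $k$ and $ak$ are positive integers, and $T_0$ is the support of a best $k$-term approximation $x_k$ of $x$. The relative size $\rho$ and accuracy $\alpha$ of $\Tt$ are given by $|\Tt|=\rho k$ and $|\Tt\cap T_0|=\alpha\rho k$. We abbreviate
\[
\gamma:=\omega^p+(1-\omega^p)(1+\rho-2\alpha\rho)^{1-\frac p2},
\qquad \theta:=\gamma\,a^{\frac p2-1},
\]
\[
\sigma:=\|x_{T_0^c}\|_{p,\w}^p
=\omega^p\|x-x_k\|_p^p+(1-\omega^p)\|x_{\Tt^c\cap T_0^c}\|_p^p .
\]

\subsection*{Recovery by Weighted $\ell_p$ Minimization}
\begin{thm}[Ghadermarzy, Mansour and Y{\i}lmaz {\cite[Theorem 7]{GMY}}]\label{old}
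Let $0<p<1$, $a>1$ and $a\ge(1-\alpha)\rho$. If
\begin{equation}\label{rip}
\theta^{\frac2p}(1+\delta_{ak})<1-\delta_{(a+1)k},
\end{equation}
then every minimizer $x^*$ in \eqref{decoder} obeys
\[
\|x^*-x\|_2^p\le C_1\epsilon^p+C_2k^{\frac p2-1}\sigma .
\]
\end{thm}

\begin{rem}
In \cite{GMY}, condition \eqref{rip} is written as $\delta_{ak}+\theta^{-2/p}\delta_{(a+1)k}<\theta^{-2/p}-1$, where $\theta^{-2/p}=a^{2/p-1}/\gamma^{2/p}$. With $\beta:=(2/p-1)^{-p/2}$, the constants are
\begin{equation}\label{oldconst}
C_1=\frac{2^p(1+\beta\theta)}{(1-\delta_{(a+1)k})^{\frac p2}-\theta(1+\delta_{ak})^{\frac p2}},
\qquad
C_2=\frac{2a^{\frac p2-1}\big((1+\delta_{ak})^{\frac p2}+\beta(1-\delta_{(a+1)k})^{\frac p2}\big)}
{(1-\delta_{(a+1)k})^{\frac p2}-\theta(1+\delta_{ak})^{\frac p2}} .
\end{equation}
These are the values that the proof in \cite[Section 6]{GMY} yields. In the arXiv version its final bound has three misprints, which we have corrected: $E_\omega$ for $S_\omega$ in the first denominator, $\delta_a$ for $\delta_{ak}$, and a missing factor $k^{p/2-1}$.
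\end{rem}

The case $\omega=1$ is due to Saab and Y{\i}lmaz \cite{SY}, and the statement for $p=1$ to Friedlander, Mansour, Saab and Y{\i}lmaz \cite{FMSY}. All three proofs follow Cand\`es, Romberg and Tao \cite{CRT} in sorting the error and cutting it into blocks. So do the later extensions to several weights \cite{NSW} and to block sparse signals \cite{ZY}.

\subsection*{Recovery by Averaging Sparse Vectors}
Maurey's empirical method \cite{Pisier} approximates a point of a convex hull by an average of independent samples. Oliveira \cite{Oliveira} used it to extend lower bounds on a quadratic form from sparse vectors to all vectors. Following him, Lecu\'e and Mendelson showed that a lower isometry bound and a bound on the columns suffice for exact recovery by $\ell_1$ minimization \cite[Theorem B]{LM}. Their argument is the closest to ours. Its main step \cite[Lemma 2.7]{LM} gives the following: if $s>1$, $\|Az\|_2\ge\lambda\|z\|_2$ on $\Sigma_s^N$, and the columns of $A$ have norm at most $\mu$, then
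\begin{equation}\label{transfer}
\lambda^2\|h\|_2^2\le\|Ah\|_2^2+\frac{\mu^2-\lambda^2}{s-1}\|h\|_1^2
\qquad\text{for all }h\in\R^N .
\end{equation}

We take a second idea from Cai and Zhang \cite{CZ}. To obtain sharp RIP conditions for $\ell_1$ minimization, they set aside the entries of the error above a threshold and write the rest as a convex combination of sparse vectors. That approach needs a decomposition lemma for a polytope and a carefully chosen quadratic identity. Zhang and Li \cite{ZL} carried it over to $\ell_p$. For weighted $\ell_p$ minimization, Ge, Chen and Ng \cite{GCN1,GCN2} obtained RIP conditions that include the known optimal ones for $\ell_p$ and weighted $\ell_1$. We make no claim to improve those conditions.

\section{Main Results}
\subsection{Weighted $\ell_p$ Minimization with Bounded Columns}
The proof uses only two properties of $A$, so we state the theorem in terms of them.

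\begin{thm}\label{main}
Let $0<p\le1$ and $\lambda,\mu>0$. Suppose that $\|Az\|_2\ge\lambda\|z\|_2$ for all $z\in\Sigma_{(a+1)k}^N$, and that every column of $A$ has Euclidean norm at most $\mu$. If $\theta\mu^p<\lambda^p$, then every minimizer $x^*$ in \eqref{decoder} obeys
\begin{equation}\label{bound}
\|x^*-x\|_2^p\le C_1'\epsilon^p+C_2'k^{\frac p2-1}\sigma,
\qquad
C_1':=\frac{2^p}{\lambda^p-\theta\mu^p},\quad
C_2':=\frac{2a^{\frac p2-1}\mu^p}{\lambda^p-\theta\mu^p}.
\end{equation}
\end{thm}

\begin{rem}
Neither $a>1$ nor $a\ge(1-\alpha)\rho$ is assumed. The statement is deterministic; randomness appears only inside the proof.
\end{rem}

\subsection{Comparison with the Original Guarantee}
\begin{prop}\label{implies}
Theorem \ref{main} implies Theorem \ref{old}, with $C_1'\le C_1$ and $C_2'<C_2$.
\end{prop}
\begin{proof}
Since coordinate vectors are $ak$-sparse, we may take $\lambda^2=1-\delta_{(a+1)k}$ and $\mu^2=1+\delta_{ak}$. Raising \eqref{rip} to the power $p/2$ gives $\theta\mu^p<\lambda^p$. By \eqref{oldconst}, $C_1=(1+\beta\theta)C_1'$ and $C_2=(1+\beta\lambda^p/\mu^p)C_2'$.
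\end{proof}

\begin{rem}
The choice $\mu^2=1+\delta_1$ shows that $\delta_{ak}$ can be replaced by $\delta_1$ in \eqref{rip}. In particular, $\delta_{(a+1)k}<1-\theta^{2/p}$ suffices for a matrix with unit columns.
\end{rem}

\subsection{Comparison with Earlier Proofs}
The proof in \cite{GMY} begins with a cone constraint on $h=x^*-x$. We keep this step, and derive it as \eqref{cone} below. That proof then
\begin{enumerate}
\item sorts $h_{T_0^c}$ into blocks $T_1,T_2,\dots$ and bounds each block by the one before it;
\item applies the RIP to the head $h_{T_0\cup T_1}$ and to each later block;
\item bounds the entries on $\Tt\setminus T_0$ by those on $T_1$, using $a\ge(1-\alpha)\rho$, and solves for the norm of the head;
\item bounds the tail $h_{(T_0\cup T_1)^c}$ by comparing a series with an integral;
\item substitutes the head estimate into the tail estimate and combines the two.
\end{enumerate}
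Here these steps give way to the single chain of inequalities \eqref{chain}, and the only unknown to solve for is $\|h\|_2$. In contrast with \cite{CZ}, the sparse vectors are written down explicitly, and the only identity needed is that variances of independent summands add.

Inequality \eqref{transfer} would not serve in place of \eqref{chain}. Take $\omega=1$, and let $h$ have $2k$ non-zero entries of equal size, half of them in $T_0$. This vector satisfies the cone constraint for every $p$. For it, \eqref{transfer} with $s=(a+1)k$ is vacuous unless $\mu^2/\lambda^2<(a+3)/2$, whereas we must cover the whole range $\mu^2/\lambda^2<a^{2/p-1}$. Sampling only the small entries outside $T_0$, with a threshold set by the $\ell_p$ quasi-norm, gives exactly this range.

\section{Proof of Theorem \ref{main}}
\begin{lem}\label{key}
Let $0<p\le1$, let $T\subseteq\{1,\dots,N\}$, and let $m$ be a positive integer. Suppose that $\|Az\|_2\ge\lambda\|z\|_2$ on $\Sigma_{|T|+m}^N$, where $\lambda>0$, and that the columns of $A$ have norm at most $\mu$. Then for every $h\in\R^N$,
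\begin{equation}\label{keyineq}
\lambda^2\|h\|_2^2\le\|Ah\|_2^2+\mu^2m^{1-\frac2p}\|h_{T^c}\|_p^2 .
\end{equation}
\end{lem}

\begin{proof}
If $h_{T^c}=0$, this follows from the hypothesis. Otherwise rescale $h$ so that $\|h_{T^c}\|_p^p=m$. The last term of \eqref{keyineq} is then $m\mu^2$.

Split $T^c$ into the set $B$ where $|h_i|>1$ and the set $S$ where $|h_i|\le1$. Each index in $B$ contributes more than $1$ to $\|h_{T^c}\|_p^p$, so $r:=m-|B|$ is a positive integer and
\[
\|h_S\|_1\le\|h_S\|_p^p\le r .
\]
We can therefore define a random vector $X$ that equals $\operatorname{sgn}(h_i)$ times the $i$-th coordinate vector with probability $|h_i|/r$, for $i\in S$, and equals $0$ with the remaining probability. Note that $\E X=h_S/r$ and $\|AX\|_2\le\mu$. With independent copies $X_1,\dots,X_r$ of $X$, put
\[
Z:=h_{T\cup B}+X_1+\dots+X_r .
\]
Then $\E Z=h$, and $Z$ always has at most $|T|+|B|+r=|T|+m$ non-zero entries. Jensen's inequality, the hypothesis on $A$, and additivity of variance give
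\begin{equation}\label{chain}
\begin{aligned}
\lambda^2\|h\|_2^2\le\lambda^2\,\E\|Z\|_2^2\le\E\|AZ\|_2^2
&=\|Ah\|_2^2+r\big(\E\|AX\|_2^2-\|\E AX\|_2^2\big)\\
&\le\|Ah\|_2^2+m\mu^2,
\end{aligned}
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $h=x^*-x$. Since $x$ is feasible in \eqref{decoder}, we have $\|Ah\|_2\le2\epsilon$ and
$\sum_i\w_i^p\big(|x_i+h_i|^p-|x_i|^p\big)\le0$.
By subadditivity of $t\mapsto|t|^p$, the bracket is at least $-|h_i|^p$, and also at least $|h_i|^p-2|x_i|^p$. Using the first bound on $T_0$ and the second on $T_0^c$, we get
\[
\|h_{T_0^c}\|_{p,\w}^p\le\|h_{T_0}\|_{p,\w}^p+2\sigma
=\omega^p\|h_{T_0}\|_p^p+(1-\omega^p)\|h_{T_0\setminus\Tt}\|_p^p+2\sigma .
\]
Add $(1-\omega^p)\|h_{\Tt\setminus T_0}\|_p^p$ to both sides, which removes the weights on the left. With $V:=(T_0\setminus\Tt)\cup(\Tt\setminus T_0)$, this gives
\begin{equation}\label{cone}
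\|h_{T_0^c}\|_p^p\le\omega^p\|h_{T_0}\|_p^p+(1-\omega^p)\|h_V\|_p^p+2\sigma
\le\gamma k^{1-\frac p2}\|h\|_2^p+2\sigma .
\end{equation}
The second step is H\"older's inequality $\|h_I\|_p^p\le|I|^{1-p/2}\|h\|_2^p$, applied with $|T_0|\le k$ and $|V|\le(1+\rho-2\alpha\rho)k$.

Now apply Lemma \ref{key} with $T=T_0$ and $m=ak$. Raise \eqref{keyineq} to the power $p/2$, use subadditivity of $t\mapsto t^{p/2}$, and insert \eqref{cone}:
\[
\lambda^p\|h\|_2^p\le(2\epsilon)^p+\mu^p(ak)^{\frac p2-1}\|h_{T_0^c}\|_p^p
\le(2\epsilon)^p+\theta\mu^p\|h\|_2^p+2\mu^p(ak)^{\frac p2-1}\sigma .
\]
Since $\theta\mu^p<\lambda^p$, solving for $\|h\|_2^p$ yields \eqref{bound}.
\end{proof}

\begin{rem}
The constants in \cite{GMY} are written with $\delta_{ak+|T_0|}$ and $\omega^p|T_0|^{1-p/2}$ where \eqref{oldconst} uses $\delta_{(a+1)k}$ and, within $\gamma k^{1-p/2}$, the term $\omega^pk^{1-p/2}$. This matters only if $x$ has fewer than $k$ non-zero entries. Lemma \ref{key} and \eqref{cone} allow the same two substitutions, so Proposition \ref{implies} holds for that form of the constants as well.
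\end{rem}

\end{document}
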